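\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\def\qed{\hfill $\Box$\par\medskip}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\T}{^\top}

\title{Sharp asymptotic limit of shrinkage in multivariate linear regression with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the gain from shrinkage can be guaranteed in normal multivariate linear regression when the covariance matrix is completely unknown. We use the invariant squared risk, fix the number of explanatory variables, and let the number of responses $p$ and the sample size $n$ satisfy $p/n\to c\in(0,\infty)$. Among estimators with finite maximum risk, we find the exact limit of the smallest worst-case risk under each bound on the noncentrality matrix. One estimator, tuned by a criterion of Cp type, attains all these limits simultaneously and dominates the maximum likelihood estimator for all large $n$. The limit equals that for a known covariance if and only if $c\le1$. For $c>1$ the guaranteed gain is smaller but still of order $n$, whereas the existing estimators based on the Moore--Penrose inverse can guarantee only a bounded gain. We also show that, when $p\ge n$, the maximum likelihood estimator is the only generalized ridge estimator with finite maximum risk, however the model and the ridge parameters are selected.
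\end{abstract}

\section{Introduction}

Shrinkage estimators and criteria such as Cp (Mallows, 1973) are the standard tools for improving on least squares when there are many coefficients. We study how large the improvement can be when the response is high-dimensional and nothing is assumed about its covariance. The model is
\[
Y\sim{\cal N}_{n\times p}(AB,\Sigma\otimes I_n),
\]
where $A$ is a known $n\times k$ matrix of rank $k<n$, and the $k\times p$ matrix $B$ and the positive definite $p\times p$ matrix $\Sigma$ are unknown. We allow $p>n$. An estimator $\hat B$ is evaluated by the squared risk
\[
R=\E\left[\tr\left\{\Sigma^{-1}(\hat B-B)\T A\T A(\hat B-B)\right\}\right].
\]
The least squares estimator maximizes the likelihood for every $\Sigma$, and we call it the maximum likelihood estimator. Its risk is $kp$. The size of the signal is described by the noncentrality matrix
\[
\Omega=(A\T A)^{1/2}B\Sigma^{-1}B\T(A\T A)^{1/2}.
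\]

For $p\le n-k$, estimators dominating the maximum likelihood estimator were given by James and Stein (1961), Konno (1991) and Tsukuma (2009), among others. Yanagihara and Satoh (2010) selected a ridge parameter by an unbiased criterion. Mori and Suzuki (2016) constructed dominating generalized ridge estimators together with unbiased criteria for them, and studied these under $p/n\to c\in(0,1)$. The risks of these procedures depend on the parameters only through $\Omega$, so their gains hold whatever $\Sigma$ is. However, they need the inverse of the residual sum of squares matrix.

For $p>n-k$, Ch\'etelat and Wells (2012) obtained dominating estimators of a mean vector by using the Moore--Penrose inverse, and Tsukuma and Kubokawa (2015) treated mean matrices. The gains of these estimators depend on $\Sigma$. This leaves open how large a gain can be guaranteed for all $\Sigma$, and which estimator achieves it.

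In this paper, we answer both questions for fixed $k$ and $p/n\to c\in(0,\infty)$. For $\lambda\ge0$ define
\begin{equation}\label{rho}
\rho_c(\lambda)=
\begin{cases}
\dfrac{c\lambda}{c+\lambda}, & c\le1,\\[3mm]
2\Big/\log\dfrac{c+1}{c-1}, & c>1,\ \lambda=0,\\[3mm]
\dfrac{\lambda\{c(1+\lambda)+(1-t_0)^2\}}{(\lambda+t_0)^2}, & c>1,\ \lambda>0,
\end{cases}
\end{equation}
where $t_0$ is the unique root in $(0,1)$ of
\begin{equation}\label{root}
2t(t+\lambda)=\lambda(1+c-2t)\log\frac{1+c-2t}{c-1}.
\end{equation}
For a positive semidefinite matrix $\Xi$, let $\tr\rho_c(\Xi)$ be the sum of $\rho_c$ over its eigenvalues. We construct an estimator that dominates the maximum likelihood estimator for all large $n$ and satisfies
\[
R\le n\tr\rho_c(\Omega/n)+o(n)\qquad\text{uniformly in }(B,\Sigma).
\]
Conversely, for every $\Xi$, any estimator with finite maximum risk has risk at least $n\tr\rho_c(\Xi)-o(n)$ at some parameter with $\Omega\le n\Xi$. The condition number of $\Sigma$ at this parameter may be taken to grow arbitrarily slowly.

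The first line of (\ref{rho}) is the bound of Pinsker (1980) for a known covariance, and for $c<1$ it is already attained by Konno's estimator. The new cases are $c\ge1$. We show that the existing forms of shrinkage fall short there, both for $c>1$ and when $n-p\ge k$ stays bounded.

Our estimator combines corrections computed from nested subsets of the {\it responses}. The weights are chosen as in Mallows model averaging (Hansen, 2007, 2014), where it is the explanatory variables that are nested. The nested Hotelling statistics that we use appear in the step-down procedure of Roy (1958) and in Giri, Kiefer and Stein (1963). The idea of replacing the full linear group by the triangular group goes back to the covariance estimator of James and Stein (1961).

The paper is organized as follows. Section 2 derives the form that an estimator with finite maximum risk must have, and gives a dominating estimator in closed form. Section 3 constructs the criterion and proves the domination and optimality of the tuned estimator. Section 4 compares it with existing estimators, and Section 5 concludes.

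\section{Shrinkage estimator}

We first pass to a canonical form. Let $m=n-k$. Multiply $Y$ by an orthogonal matrix that carries $A$ to $A_0(A\T A)^{1/2}$, where $A_0=(I_k,0)\T$, and denote the result again by $Y$. Then
\[
Y=\begin{pmatrix}X\\ Z\end{pmatrix},\qquad
X\sim{\cal N}_{k\times p}(\Theta,\Sigma\otimes I_k),\qquad
Z\sim{\cal N}_{m\times p}(0,\Sigma\otimes I_m),
\]
where $X$ and $Z$ are independent and $\Theta=(A\T A)^{1/2}B$. For $\delta=(A\T A)^{1/2}\hat B$,
\[
R(\delta)=\E\tr\{(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)\T\},\qquad
\Omega=\Theta\Sigma^{-1}\Theta\T .
\]
The maximum likelihood estimator is $X$. A generalized ridge estimator on any subset of the explanatory variables has the form $\Gamma X$ with a $k\times k$ matrix $\Gamma$. If the subset or the ridge parameters are selected from the data, then $\Gamma$ depends on $Y$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $X_{[q]}$ for the first $q$ columns of $X$. Two standard facts are used.
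\begin{description}
\item[(F1)] If $k\le q\le m$, $S\sim{\cal W}_q(m,I)$, and $C$ is a fixed $k\times q$ matrix of rank $k$, then $(CS^{-1}C\T)^{-1}\sim{\cal W}_k(m-q+k,(CC\T)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).
\item[(F2)] For $a\ge b$, all singular values of an $a\times b$ standard normal matrix are within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
\end{description}

\subsection{Derivation of the estimator}

When $Z\T Z$ is singular, a bound on the risk restricts the direction in which $X$ can be moved.

\begin{theo}\label{form}
Assume that
\begin{description}
\item[$(i)$] $p>m$,
\item[$(ii)$] $\sup_{\Theta,\Sigma}R(\delta)<\infty$.
\end{description}
Then there is a measurable $k\times m$ matrix $\alpha=\alpha(Y)$ such that $\delta=X-\alpha Z$ almost everywhere. If moreover $p\ge n$ and $\delta=\Gamma(Y)X$, then $\delta=X$ almost everywhere.
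\end{theo}

Every estimator that dominates $X$ satisfies the assumption $(ii)$. Hence, for $p\ge n$, no choice of the model and the ridge parameters gives a dominating generalized ridge estimator.

\medskip
{\sc Proof.}\quad Fix $j>m$ and $\sigma>0$, and let the subscript $j$ denote the $j$th column. Let all columns of $Y$ other than $Y_j$ be independent standard normal vectors, and let
\[
Y_j=A_0b+Y_{[m]}\beta+\sigma e,\qquad e\sim{\cal N}_n(0,I),
\]
with $e$ independent of them. For fixed $\gamma=(b\T,\beta\T)\T\in\mathbb R^n$, this is a member of our model, and the loss is at least $\sigma^{-2}|\delta_j-b-\delta_{[m]}\beta|^2$. Give $\gamma$ the standard normal prior. By $(ii)$,
\[
\E|\delta_j-b-\delta_{[m]}\beta|^2=O(\sigma^2).
\]

The matrix $G=(A_0,Y_{[m]})$ is almost surely invertible. Put $\hat\gamma=G^{-1}Y_j$, so that $\gamma=\hat\gamma-\sigma G^{-1}e$. Writing $\phi$ for standard normal densities and $Y_{-j}$ for the other columns, the joint density of $(Y,e)$ is
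\[
\phi(Y_{-j})\,\phi(e)\,\phi(\hat\gamma-\sigma G^{-1}e)\,|\det G|^{-1}.
\]
It converges almost everywhere to a positive limit as $\sigma\to0$. By Fatou's lemma, $\delta_j=\hat b+\delta_{[m]}\hat\beta$ almost everywhere. Here $\hat\beta=Z_{[m]}^{-1}Z_j$ and $\hat b=X_j-X_{[m]}\hat\beta$. Thus
\[
(\delta-X)_j=(\delta-X)_{[m]}Z_{[m]}^{-1}Z_j .
\]
This identity is trivial for $j\le m$, so the first claim follows. If $p\ge n$, the rows of $Y$ are almost surely linearly independent, and $(\Gamma-I)X+\alpha Z=0$ forces $\Gamma=I$.\qed

Theorem \ref{form} suggests predicting the noise in $X$ by combinations of the rows of $Z$. For $k\le q\le\min(p,m)$, put
\begin{gather*}
\alpha(q)=X_{[q]}(Z_{[q]}\T Z_{[q]})^{-1}Z_{[q]}\T,\\
F(q)=\alpha(q)\alpha(q)\T=X_{[q]}(Z_{[q]}\T Z_{[q]})^{-1}X_{[q]}\T .
\end{gather*}
Thus $\alpha(q)$ is the minimum norm solution of $\alpha Z_{[q]}=X_{[q]}$, and $\alpha(q)Z$ extends this fit from the first $q$ responses to all of them. For $q\le q'$ we have $\alpha(q')Z_{[q]}=X_{[q]}$, and hence
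\begin{equation}\label{nest}
\alpha(q)\alpha(q')\T=F(q),\qquad F(q)\le F(q').
\end{equation}

The matrices $\alpha(q)$ do not change when $Y$ is multiplied on the right by a nonsingular upper triangular matrix. Therefore, for an estimator $X-\alpha Z$ in which $\alpha$ is a function of these matrices, we may assume $\Sigma=I$ in computing the risk. This reduction preserves $\Omega$.

When $\Sigma=I$, put $W(q)=X_{[q]}X_{[q]}\T$ and $\Omega(q)=\Theta_{[q]}\Theta_{[q]}\T\le\Omega$. By (F1),
\begin{equation}\label{wish}
F(q)^{-1}=W(q)^{-1/2}\,T\,W(q)^{-1/2},\qquad T\sim{\cal W}_k(n-q,I),
\end{equation}
with $T$ independent of $X$. In particular, for $q\le m-2$,
\begin{equation}\label{mean}
\E W(q)=qI+\Omega(q),\qquad \E F(q)=\frac{qI+\Omega(q)}{m-q-1}.
\end{equation}

\subsection{Shrinkage estimator under the squared risk}

One subset of the responses already gives a gain that is uniform in $\Sigma$.

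\begin{theo}\label{one}
Assume that $k+2\le q\le\min(p,m)$, and let
\[
\delta_q=X-\frac{q-k-1}{n+p+k+1-2q}\,F(q)^{-1}\alpha(q)Z .
\]
Then, for all $(\Theta,\Sigma)$,
\[
R(\delta_q)\le kp-\frac{(n-q)(q-k-1)^2}{n+p+k+1-2q}\,\tr(qI+\Omega)^{-1}.
\]
\end{theo}

There is no upper bound on $p$ in this theorem. For $q=p$, $\delta_q$ is the estimator of Efron and Morris (1972) in the form given by Konno (1991) for an unknown covariance.

\medskip
{\sc Proof.}\quad Let $\Sigma=I$ and $\nu=n-q$, and omit the argument $q$. The first $q$ columns of $F^{-1}\alpha Z$ are $F^{-1}X_{[q]}$. Given $X$ and $Z_{[q]}$, the others are independent ${\cal N}_k(0,F^{-1})$ vectors. Since $\E T=\nu I$ and $\E T^2=\nu(\nu+k+1)I$, (\ref{wish}) gives
\[
\E|F^{-1}\alpha Z|^2=\nu(\nu+k+1+p-q)\,\E\tr W^{-1}.
\]
The divergence of $W^{-1}X_{[q]}$ is $(q-k-1)\tr W^{-1}$. By the identity of Stein (1981),
\begin{align*}
\E\tr\{F^{-1}\alpha Z(X-\Theta)\T\}
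&=\nu\,\E\tr\{W^{-1}X_{[q]}(X-\Theta)_{[q]}\T\}\\
&=\nu(q-k-1)\,\E\tr W^{-1}.
\end{align*}
Expand the loss, and use $\E\tr W^{-1}\ge\tr(\E W)^{-1}\ge\tr(qI+\Omega)^{-1}$.\qed

\section{Selection criterion}

We now combine many subsets of the responses and select their weights by an unbiased estimator of the risk. Take a grid
\[
k\le p_1<\dots<p_L\le\min(p,m-2),
\]
and write $\alpha_l$, $F_l$, $W_l$, $\Omega_l$ for the values at $q=p_l$. Let $V_l=\alpha_lZ$. Let $V$ and $\bp$ be the matrices obtained by stacking $V_1,\dots,V_L$ and $p_1I_k,\dots,p_LI_k$, respectively. For a $k\times kL$ matrix $H=(H_1,\dots,H_L)$, put
\[
\delta_H=X-HV=X-\sum_{l=1}^LH_l\alpha_lZ .
\]
Define symmetric $kL\times kL$ matrices $K$ and $D$ by their blocks,
\[
K_{ll'}=(m+p-1-p_l-p_{l'})F_{l\wedge l'},\qquad D=\diag(F_1,\dots,F_L),
\]
where $l\wedge l'=\min(l,l')$. A bar denotes expectation; for example, $\bar K=\E K$.

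\subsection{Modified Cp}

Our criterion is
\[
\mathrm{Cp}(H)=kp-2\tr(H\bp)+\tr(HKH\T).
\]

\begin{theo}\label{unb}
For every nonrandom $H$, $\mathrm{Cp}(H)$ is an unbiased estimator of $R(\delta_H)$. Moreover, $\bar K$ is positive semidefinite.
\end{theo}

If $K$ is positive definite, the criterion is minimized at $\bp\T K^{-1}$. Since $K$ can be indefinite, we use the regularized solution
\begin{equation}\label{est}
\hat\delta=X-\hat HV,\qquad \hat H=\re(\bp\T M^{-1}),\qquad M=K+(1+\mathrm i)\frac nL D,
\end{equation}
where $\mathrm i=\sqrt{-1}$. The imaginary part makes $M$ invertible whenever $D$ is.

\begin{theo}\label{dom}
Assume that
\begin{description}
\item[$(i)$] $k$ is fixed, $n\to\infty$ and $p/n\to c\in(0,\infty)$,
\item[$(ii)$] $L\to\infty$, $L=n^{o(1)}$ and $p_l=\lfloor l\min(p,m)/(L+1)\rfloor$.
\end{description}
Then there is a sequence $\epsilon_n=n^{-1/2+o(1)}$ such that, for all large $n$ and all $(\Theta,\Sigma)$,
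\[
R(\hat\delta)\le kp-(1-\epsilon_n)\,{\cal G},\qquad
{\cal G}=\tr\Big\{\bp\T\Big(\bar K+\frac{2n}L\bar D\Big)^{-1}\bp\Big\}>0 .
\]
In particular, $\hat\delta$ dominates the maximum likelihood estimator for all large $n$.
\end{theo}

The choice $L=\lfloor\log n\rfloor$ satisfies the assumption $(ii)$. By Theorem \ref{unb},
\[
{\cal G}=\max_H\Big\{kp-R(\delta_H)-\frac{2n}L\tr(H\bar DH\T)\Big\},
\]
so ${\cal G}$ is the penalized gain of the best weights. The error in Theorem \ref{dom} is relative to ${\cal G}$. This is why domination holds even for strong signals, where ${\cal G}$ is close to zero.

\medskip
{\sc Proof of Theorem \ref{unb}.}\quad Let $\Sigma=I$. Let the subscripts $(l,l']$ and $>l$ denote the columns $p_l+1,\dots,p_{l'}$ and $p_l+1,\dots,p$. For $l\le l'$,
\begin{align}
V_lV_{l'}\T&=W_l+\alpha_lZ_{(l,l']}X_{(l,l']}\T+\alpha_lZ_{>l'}Z_{>l'}\T\alpha_{l'}\T,\label{VV}\\
V_l(X-\Theta)\T&=X_{[p_l]}(X-\Theta)_{[p_l]}\T+\alpha_lZ_{>l}(X-\Theta)_{>l}\T .\label{VX}
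\end{align}
By (\ref{nest}) and (\ref{mean}), the three terms of (\ref{VV}) have expectations $(m-p_l-1)\bar F_l$, $0$ and $(p-p_{l'})\bar F_l$. The two terms of (\ref{VX}) have expectations $p_lI$ and $0$. Hence $\E VV\T=\bar K$ and $\E V(X-\Theta)\T=\bp$, which proves both claims.\qed

For the next proof, write $U\lesssim b_n$ if $(\E\|U\|^r)^{1/r}\le n^{o(1)}b_n$ for each fixed $r\ge1$, uniformly in $\Theta$. Such bounds can be multiplied by H\"older's inequality.

\begin{lem}\label{conc}
Let $\Sigma=I$, let $k$ be fixed, and let $p=O(n)$. If $L$, $n/p_1$ and $n/(m-p_L)$ are $n^{o(1)}$, then
\begin{gather}
\bar F_l^{-1/2}F_l\bar F_l^{-1/2}-I\lesssim n^{-1/2},\qquad
\bar F_l^{1/2}F_l^{-1}\bar F_l^{1/2}\lesssim1,\label{c1}\\
\bar D^{-1/2}(VV\T-\bar K)\bar D^{-1/2}\lesssim n^{1/2},\qquad
\bar D^{-1/2}\{V(X-\Theta)\T-\bp\}\lesssim n^{1/2}.\label{c2}
\end{gather}
\end{lem}

{\sc Proof.}\quad Let $q=p_l$ and $W'=\bar W_l^{-1/2}W_l\bar W_l^{-1/2}$. For a unit vector $v$, the variable $\zeta=v\T W'v$ has the law of $\chi^2_q(\omega)/(q+\omega)$ for some $\omega\ge0$. Thus $\zeta-1\lesssim n^{-1/2}$, and $W'-I\lesssim n^{-1/2}$ by polarization.

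For $u\ge0$,
\[
\E e^{-u\chi_q^2(\omega)}=(1+2u)^{-q/2}e^{-\omega u/(1+2u)}\le\{1+2u(q+\omega)/q\}^{-q/2}.
\]
Hence the negative moments of $\zeta$ are at most those of $\chi^2_q/q$. Now $(\det W')^{-1/2}$ is the average of $(v\T W'v)^{-k/2}$ over the unit sphere, and $\|W'^{-1}\|\le\|W'\|^{k-1}/\det W'$. Therefore $W'^{-1}\lesssim1$. The same two bounds hold for $T/(n-q)$ in (\ref{wish}), and (\ref{c1}) follows.

Multiply (\ref{VV}) by $\bar F_l^{-1/2}$ on the left and by $\bar F_{l'}^{-1/2}$ on the right. Note that $\bar F_l\le\bar F_{l'}$ and $\bar W_l\le n\bar F_l$. The first term then differs from its expectation by $\lesssim n^{1/2}$. Conditionally on $X$ and $Z_{[p_l]}$, the second term of (\ref{VV}) has the law of $F_l^{1/2}N(W_{l'}-W_l)^{1/2}$, where $N$ is a $k\times k$ standard normal matrix. Its contribution is therefore $\lesssim n^{1/2}$. The third term is conditionally a sum of $p-p_{l'}$ independent products of normal vectors, each with mean $F_l$. Its conditional fluctuation and the replacement of $F_l$ by $\bar F_l$ both contribute $\lesssim n^{1/2}$.

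In (\ref{VX}), after subtracting $p_lI$, we are left with three terms. They are a centered Wishart matrix of order $p_l^{1/2}$, a term with the law of $\Omega_l^{1/2}N$, and $F_l^{1/2}$ times a matrix of order $p^{1/2}$. Each is $\lesssim n^{1/2}$ after multiplication by $\bar F_l^{-1/2}$. Summing over the blocks gives (\ref{c2}).\qed

{\sc Proof of Theorem \ref{dom}.}\quad Let $\Sigma=I$ and $\eta=1/L$. Since $D^{-1/2}KD^{-1/2}$ is real and symmetric,
\begin{equation}\label{res}
\|nD^{1/2}M^{-1}D^{1/2}\|\le L .
\end{equation}

We apply Stein's identity in $X$. The function $\hat HV$ is smooth outside the set where $X_{[p_1]}$ has rank less than $k$, and almost every coordinate line misses this set. The function and its partial derivatives are bounded by polynomials of fixed degree in $\|X\|$, $\|Z\|$, $\|F_1^{-1}\|$ and $\|(Z_{[p_L]}\T Z_{[p_L]})^{-1}\|$. They are therefore square integrable for large $n$. Since $\partial(V_l)_{i'j}/\partial X_{ij}=1\{i=i',\,j\le p_l\}$, we obtain
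\begin{equation}\label{stein}
kp-R(\hat\delta)=\E\left[2\tr(\hat H\bp)-\tr(\hat HVV\T\hat H\T)+2\varrho\right],
\end{equation}
where $\varrho=\sum_{i,j}\{(\partial\hat H/\partial X_{ij})V\}_{ij}$.

We first bound $\varrho$. Write $M_{ll'}=c_{ll'}F_{l\wedge l'}$, where $|c_{ll'}|=O(n)$. Let $\tilde H_l$ be the blocks of $\bp\T M^{-1}$, and let $\Psi_l$ be the blocks of $M^{-1}(\alpha_1\T,\dots,\alpha_L\T)\T$. For $j\le p_l$,
\[
\partial F_l/\partial X_{ij}=e_iy_j\T+y_je_i\T,
\]
where $e_i$ is a coordinate vector and $y_j$ is the $j$th column of $X_{[p_l]}(Z_{[p_l]}\T Z_{[p_l]})^{-1}$. The derivative vanishes for $j>p_l$. Because $\sum_{j\le p_l}y_jZ_j\T=\alpha_l$,
\[
\varrho=-\re\sum_{l,l'}c_{ll'}\left\{\tr(\tilde H_l)\tr(\Psi_{l'}\alpha_{l\wedge l'}\T)+\tr(\tilde H_l\alpha_{l\wedge l'}\Psi_{l'}\T)\right\}.
\]
Put $\varphi=\|F_1^{-1}\|$. By (\ref{nest}), $\|F_l^{-1}\|\le\varphi$, and $\|F_l^{-1/2}\alpha_j\|\le1$ for $j\le l$. Together with (\ref{res}), this gives
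\[
\|\tilde H_lF_l^{1/2}\|\le n^{o(1)}\varphi^{1/2},\qquad
\|F_l^{1/2}\Psi_l\|\le n^{-1+o(1)} .
\]
Consequently $|\varrho|\le n^{o(1)}\varphi$. Let $w=n^{-1/2}\bar D^{-1/2}\bp$. Since $|w|^2\ge n^{-1}p_1^2\|\bar F_1^{-1}\|$, (\ref{c1}) yields
\[
\E|\varrho|\le n^{-1+o(1)}|w|^2 .
\]

For the other two terms of (\ref{stein}), put
\begin{gather*}
K_0=n^{-1}\bar D^{-1/2}\bar K\bar D^{-1/2},\\
{\cal R}=n\bar D^{1/2}M^{-1}\bar D^{1/2},\qquad
{\cal R}_0=\{K_0+(1+\mathrm i)\eta I\}^{-1}.
\end{gather*}
Then $K_0\ge0$ and $\|K_0\|=O(L)$. By (\ref{c1}) and (\ref{res}), ${\cal R}\lesssim1$ and
\[
{\cal R}-{\cal R}_0=-n^{-1}{\cal R}\,\bar D^{-1/2}(M-\bar M)\bar D^{-1/2}\,{\cal R}_0\lesssim n^{-1/2}.
\]
We have $\hat H=n^{-1/2}w\T(\re{\cal R})\bar D^{-1/2}$ and $\re{\cal R}_0=\psi(K_0)$, where
\[
\psi(x)=\frac{x+\eta}{(x+\eta)^2+\eta^2}.
\]
Using (\ref{c2}) in (\ref{stein}), we get
\[
kp-R(\hat\delta)\ge\tr\left[w\T\{2\psi(K_0)-K_0\psi(K_0)^2\}w\right]-n^{-1/2+o(1)}|w|^2 .
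\]
For $x\ge0$, $x\psi(x)\le1$ and $\psi(x)\ge1/(x+2\eta)$. Thus the trace is at least $\tr\{w\T(K_0+2\eta I)^{-1}w\}={\cal G}$. Finally, $|w|^2\le(\|K_0\|+2\eta){\cal G}=O(L){\cal G}$.\qed

\subsection{Limiting risk}

We next evaluate the gain of the best weights.

\begin{theo}\label{upper}
Under the assumptions of Theorem \ref{dom},
\[
\limsup_{n\to\infty}\ \sup_{\Theta,\Sigma}\left\{\frac1nR(\hat\delta)-\tr\rho_c(\Omega/n)\right\}\le0 .
\]
\end{theo}

The smallest risk of $\Gamma X$ over nonrandom $\Gamma$ is $p\tr\{\Omega(pI+\Omega)^{-1}\}$. Hence, for $c\le1$, $\hat\delta$ is as good up to $o(n)$ as the best model with the best ridge parameters, chosen with knowledge of $(B,\Sigma)$.

The function $\rho_c$ has the following elementary properties. On $[0,1]$, the left side of (\ref{root}) increases from $0$ and the right side decreases to $0$, so $t_0$ is well defined and continuous in $\lambda$. As $\lambda\to0$,
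\[
t_0^2/\lambda\to\tfrac12(1+c)\log\frac{c+1}{c-1}.
\]
It follows that $\rho_c$ is continuous on $[0,\infty]$, with $\rho_c(\infty)=c$. As $c\downarrow1$, $t_0\to1$ for every $\lambda>0$, and $\rho_c(\lambda)\to\rho_1(\lambda)$ for every $\lambda\ge0$.

Both Theorem \ref{upper} and its converse rest on a game between the weights and the way in which the signal is spread over the responses. For a bounded nondecreasing function $\Lambda\ge0$ on $[0,1)$ and a signed measure $h$ on $[0,1)$, put
\begin{gather*}
f_\Lambda(t)=\frac{t+\Lambda(t)}{1-t},\qquad
{\cal K}_\Lambda(t,u)=(1+c-t-u)f_\Lambda(t\wedge u),\\
\Phi_\Lambda(h)=2\int t\,h(dt)-\iint{\cal K}_\Lambda(t,u)\,h(dt)\,h(du).
\end{gather*}
We only use measures that have finite support or a bounded density. For these the integrals converge absolutely, since ${\cal K}_\Lambda(t,u)=O(\{(1-t)(1-u)\}^{-1/2})$. We write $\Phi_\lambda$ when $\Lambda$ is the constant $\lambda$.

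\begin{lem}\label{game}
Let $c>1$ and $\lambda\ge0$. There exist a bounded density $h^*\ge0$ and a Lipschitz nondecreasing function $\Lambda^*$, with $\Lambda^*(0)=0$ and $\Lambda^*\le\lambda$, such that
\[
\Phi_{\Lambda^*}(h)\le\Phi_\lambda(h^*)=c-\rho_c(\lambda)\qquad\text{for every }h .
\]
The matrix $({\cal K}_{\Lambda^*}(t_l,t_{l'}))$ is positive definite for distinct points $t_l\in(0,1)$. Moreover, $\rho_c$ is nondecreasing and $\rho_c(\lambda)<c$.
\end{lem}

{\sc Proof.}\quad Let $d(t)=1+c-2t$ and $\ell(t)=\log\{d(t)/(c-1)\}$. For $\lambda>0$ let $\beta=t_0/\{(t_0+\lambda)\ell(t_0)\}$. For $\lambda=0$ let $t_0=0$ and $\beta=1/\ell(0)$. Define
\begin{gather*}
h^*(t)=\frac{4\beta(1-t)}{d(t)^2}\,1\{t\ge t_0\},\\
\gamma(t)=\int_t^1h^*(u)\,du,\qquad
J(t)=\int_t^1(1+c-t-u)h^*(u)\,du .
\end{gather*}
Differentiation verifies that, on $[t_0,1]$,
\[
\gamma(t)=\beta\left\{\ell(t)-\frac{2(1-t)}{d(t)}\right\},\qquad J(t)=\beta(1-t)\ell(t).
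\]
On $[0,t_0]$, $\gamma$ is constant and $J'=-\gamma(0)$. For $\lambda>0$, (\ref{root}) gives $2\beta/d(t_0)=\lambda/(t_0+\lambda)^2$, and therefore
\begin{equation}\label{vals}
\gamma(0)=1-\frac{\lambda(1+\lambda)}{(t_0+\lambda)^2},\quad
J(t_0)=\frac{t_0(1-t_0)}{t_0+\lambda},\quad
J(0)=\frac{(1+\lambda)t_0^2}{(t_0+\lambda)^2}.
\end{equation}
For $\lambda=0$, $\gamma(0)=1-2\beta/(1+c)$ and $J(0)=1$. In both cases,
\begin{equation}\label{gain}
0<\int_0^1t\,h^*(t)\,dt=(1+c)\gamma(0)-J(0)=c-\rho_c(\lambda).
\end{equation}

Put $f(t)=t/J(t)$ on $[0,t_0]$ and $f(t)=(t+\lambda)/(1-t)$ on $[t_0,1)$. On the first interval $f'=J(0)/J^2$, and (\ref{vals}) shows that $f$ is continuously differentiable. Let $\Lambda^*(t)=(1-t)f(t)-t$, so that $f=f_{\Lambda^*}$. Then $\Lambda^*(0)=0$, and $\Lambda^*=\lambda$ on $[t_0,1)$. On $[0,t_0]$, the definition of $J$ gives $J(t)\ge(1-t)\gamma(0)$, and so
\[
(\Lambda^*)''=2f'\{(1-t)\gamma(0)/J-1\}\le0 .
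\]
As $(\Lambda^*)'(t_0)=0$, the function $\Lambda^*$ is nondecreasing and Lipschitz.

The continuous function $f'J$ equals $J(0)/J$ on $[0,t_0]$ and $(1+\lambda)\beta\ell(t)/(1-t)$ on $[t_0,1)$. It equals $1$ at $t=0$, and $(f'J)'=f'\gamma$ on both intervals. Thus
\[
\frac d{dt}\int{\cal K}_{\Lambda^*}(t,u)h^*(u)\,du=f'(t)J(t)-\int_0^tf'\gamma=1 .
\]
Since $f(0)=0$, it follows that
\begin{equation}\label{normal}
\int{\cal K}_{\Lambda^*}(t,u)h^*(u)\,du=t\qquad(0\le t<1).
\end{equation}

Next, write
\[
{\cal K}_{\Lambda^*}(t,u)=(c-1)f(t\wedge u)+\{t\wedge u+\Lambda^*(t\wedge u)\}\left(1+e^{-|\log(1-t)-\log(1-u)|}\right).
\]
The first term is positive definite on $(0,1)$, because $f$ is positive and strictly increasing there. The second is a product of positive semidefinite kernels. Hence $\Phi_{\Lambda^*}$ is concave. By (\ref{normal}) it is maximized at $h^*$, with the value (\ref{gain}). Also $\Phi_{\Lambda^*}(h^*)=\Phi_\lambda(h^*)$, because $h^*$ vanishes below $t_0$.

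Finally, $\Phi_\lambda(h)\le\Phi_{\Lambda^*}(h)$ for $h\ge0$. Thus $c-\rho_c(\lambda)=\max_{h\ge0}\Phi_\lambda(h)$, which is nonincreasing in $\lambda$.\qed

{\sc Proof of Theorem \ref{upper}.}\quad It suffices to consider a sequence of parameters along which the eigenvalues of $\Omega/n$ converge to limits $\lambda_1,\dots,\lambda_k\in[0,\infty]$. Let $v_i$ be corresponding orthonormal eigenvectors. Then ${\cal G}=\sum_i{\cal G}_i$, where
\[
{\cal G}_i=(\bp v_i)\T\Big(\bar K+\frac{2n}L\bar D\Big)^{-1}\bp v_i\ge2z\T\bp v_i-z\T\Big(\bar K+\frac{2n}L\bar D\Big)z
\]
for every vector $z$. By Theorem \ref{dom} and the continuity of $\rho_c$, we need only show that $\liminf{\cal G}_i/n\ge c-\rho_c(\lambda_i)$. This is trivial if $\lambda_i=\infty$.

Otherwise, let $h\ge0$ be a bounded density with compact support in $[0,\min(c,1))$. Let $h_l$ be its integral over $[p_{l-1}/n,p_l/n]$, with $p_0=0$, and let $z$ have the blocks $h_lv_i$. By (\ref{mean}),
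\[
v_i\T\bar F_lv_i\le\frac{p_l+v_i\T\Omega v_i}{m-p_l-1}.
\]
These quantities have nonnegative coefficients in $z\T\bar Kz$. The mesh of the points $p_l/n$ tends to zero, $p_L/n\to\min(c,1)$, and $z\T\bar Dz=O(1)$. Convergence of the Riemann sums gives $\liminf{\cal G}_i/n\ge\Phi_{\lambda_i}(h)$.

It remains to choose $h$. For $c>1$, use truncations of the density $h^*$ in Lemma \ref{game}. For $c=1$, use the same densities constructed for some $c'>1$. The kernel increases with $c$, so we obtain the bound $c'-\rho_{c'}(\lambda_i)$, and we let $c'\downarrow1$. For $c<1$, let $h$ concentrate at $t=c$ with total mass $c/(c+\lambda_i)$. Then $\Phi_{\lambda_i}(h)$ tends to $c^2/(c+\lambda_i)=c-\rho_c(\lambda_i)$.\qed

\subsection{Optimality}

For a fixed positive semidefinite $k\times k$ matrix $\Xi$ and numbers $\kappa_n\ge1$, let
\[
{\cal P}_n=\left\{(\Theta,\Sigma):\ \Omega\le n\Xi,\ \ \|\Sigma\|\,\|\Sigma^{-1}\|\le\kappa_n\right\}.
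\]

\begin{theo}\label{lower}
Let $\delta_n$ be any sequence of estimators. Assume that
\begin{description}
\item[$(i)$] $k$ is fixed, $n\to\infty$ and $p/n\to c\in(0,\infty)$,
\item[$(ii)$] $\kappa_n\to\infty$,
\item[$(iii)$] if $c>1$, then $\sup_{\Theta,\Sigma}R(\delta_n)<\infty$ for every $n$, the supremum being over all parameters.
\end{description}
Then
\[
\liminf_{n\to\infty}\ \sup_{{\cal P}_n}\frac1nR(\delta_n)\ge\tr\rho_c(\Xi).
\]
\end{theo}

Since $\rho_c$ is nondecreasing, Theorem \ref{upper} shows that $\hat\delta$ attains this bound for every $\Xi$, although the competitor $\delta_n$ may be designed for one $\Xi$. No rate is required in the assumption $(ii)$, and the bound in $(iii)$ may grow arbitrarily fast with $n$. The assumption $(iii)$ cannot be dropped, as the estimator $0$ shows for $\Xi=0$.

\medskip
{\sc Proof.}\quad By rotating the rows of $X$, we may assume $\Xi=\diag(\lambda_1,\dots,\lambda_k)$. Fix $\epsilon\in(0,1)$ and let $\lambda_i'=(1-\epsilon)\lambda_i$. We use priors under which ${\cal P}_n$ has probability tending to one. For such a prior, if the loss is at least $nx$ with probability tending to one, then $\liminf\sup_{{\cal P}_n}R(\delta_n)/n\ge x$.

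For $c\le1$, let $\Sigma=I$, and let the entries of $\Theta$ be independent, with law ${\cal N}(0,n\lambda_i'/p)$ in row $i$. The posterior is normal. By Anderson's inequality, the loss is stochastically at least that of the posterior mean, which is $n\{\sum_i\rho_c(\lambda_i')+o_P(1)\}$. Let $\epsilon\to0$.

From now on let $c>1$. The prior adds to each block of responses a large random combination of the earlier ones. This hides the part of its noise that lies in their span.

\medskip
{\it Step 1: the prior.} Let $\Lambda_i$ be the function $\Lambda^*$ of Lemma \ref{game} for $\lambda_i'$. Fix a large integer $b$. In this proof the grid is
\[
L=b^2-b,\qquad t_l=l/b^2,\qquad p_l=\lfloor nt_l\rfloor\quad(0\le l\le L),
\]
and we set $p_{L+1}=p$. The superscript $(l)$ denotes the block of columns $p_{l-1}+1,\dots,p_l$, whose size is $q_l=p_l-p_{l-1}$. The superscript $<l$ denotes all earlier columns.

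Let $\xi$ be a $k\times p$ matrix with independent columns, those in block $l$ having law ${\cal N}_k(0,C_l)$, where
\[
C_l=b^2\diag\{\Lambda_i(t_l)-\Lambda_i(t_{l-1})\}_{i\le k}\quad(l\le L),\qquad C_{L+1}=0 .
\]
The matrices $C_l$ are bounded uniformly in $b$. Let ${\cal E}$ be an independent $n\times p$ standard normal matrix, and let $Y_\circ=A_0\xi+{\cal E}$, with upper and lower parts $X_\circ$ and $Z_\circ$. Define the data recursively by
\[
Y^{(1)}=Y_\circ^{(1)},\qquad Y^{(l)}=Y_\circ^{(l)}+Y^{<l}G_l\quad(2\le l\le L+1).
\]
Here all entries of the matrices $G_l$ are independent of each other and of $(\xi,{\cal E})$, and those of $G_l$ have law ${\cal N}(0,\tau^l/n)$.

Then $Y_\circ=Y(I-G)$ for a strictly block upper triangular matrix $G$. This is our model with
\[
\Theta=\xi(I-G)^{-1},\qquad \Sigma^{-1}=(I-G)(I-G)\T,\qquad \Omega=\xi\xi\T .
\]
By the law of large numbers,
\begin{equation}\label{lln}
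n^{-1}\xi_{[p_l]}\xi_{[p_l]}\T\to\diag\{\Lambda_i(t_l)\}\quad\text{in mean}\qquad(l\le L).
\end{equation}
The rows of $\xi$ with $\lambda_i=0$ vanish, so $\Omega\le n\Xi$ with probability tending to one. Moreover, $G^{L+1}=0$, and $\|G\|^2=O_P(\tau^{L+1})$ by (F2). We can therefore let $\tau=\tau_n\to\infty$ so slowly that ${\cal P}_n$ has probability tending to one.

\medskip
{\it Step 2: the posterior loss.} By Theorem \ref{form}, $\delta_n=UY$ almost surely, where $U=U(Y)$ is a $k\times n$ matrix with $UA_0=I$. The loss is
\[
|UY_\circ-\xi|^2=|U{\cal E}|^2 .
\]
Its posterior mean is $\tr(U{\cal S}U\T)$, where ${\cal S}=\E[{\cal E}{\cal E}\T\mid Y]$.

Given $Y^{<l}$, the columns of $Y^{(l)}$ are independent ${\cal N}_n(0,N_l^{-1})$ vectors, where
\[
N_l=\left\{{\cal C}_l+n^{-1}\tau^lY^{<l}(Y^{<l})\T\right\}^{-1},\qquad {\cal C}_l=I+A_0C_lA_0\T .
\]
Later blocks depend on the past only through the observed columns. Hence, given $Y$, the columns of ${\cal E}$ are independent and normal. The one corresponding to a column $y$ of $Y^{(l)}$ has mean $N_ly$ and covariance $I-N_l$. Thus
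\[
{\cal S}=\sum_{l=1}^{L+1}\left\{q_l(I-N_l)+N_lY^{(l)}(Y^{(l)})\T N_l\right\}.
\]

Let $Q_l$ be the projection on the orthogonal complement of the column space of $Y^{<l}$, which is also the column space of $Y_\circ^{<l}$. Thus $Q_1=I$, and we set $Q_{L+2}=0$. Let $N_l^\circ=(Q_l{\cal C}_lQ_l)^+$, where $+$ denotes the Moore--Penrose inverse. Define ${\cal S}^\circ$ by putting $N_l^\circ$ in place of $N_l$ in ${\cal S}$. We claim that
\begin{equation}\label{close}
\|{\cal S}-{\cal S}^\circ\|=o_P(n).
\end{equation}

For $l=1$, $N_l=N_l^\circ$. For $l\ge2$, (F2) applied to $Z_\circ^{<l}$ shows that the smallest singular value of $Y_\circ^{<l}$ is at least a constant times $\sqrt n$, with probability tending to one. The leading submatrix of $I-G$ that carries $Y^{<l}$ to $Y_\circ^{<l}$ has squared norm $O_P(\tau^{l-1})$. Therefore
\[
N_l^{-1}\ge{\cal C}_l+\tau'(I-Q_l),\qquad\text{where }\tau'\to\infty\text{ in probability}.
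\]
For a unit vector $v$, put $z=N_lv$. Then $|z|\le1$ and $\tau'|z-Q_lz|^2\le1$. Consequently, uniformly in $v$,
\begin{align*}
v\T N_l^\circ v&\ge2v\T Q_lz-z\T Q_l{\cal C}_lQ_lz\\
&=2v\T z-z\T{\cal C}_lz+o_P(1)\ \ge\ v\T N_lv+o_P(1).
\end{align*}
On the other hand, $N_l^\circ N_l^{-1}N_l^\circ=N_l^\circ$. Hence, given $Y^{<l}$, the columns of $(N_l-N_l^\circ)Y^{(l)}$ are independent centered normal vectors with covariance $N_l-N_l^\circ$. In particular this matrix is positive semidefinite, and so its norm is $o_P(1)$. By (F2), $\|(N_l-N_l^\circ)Y^{(l)}\|=o_P(\sqrt n)$ and $\|N_lY^{(l)}\|=O_P(\sqrt n)$. This proves (\ref{close}).

\medskip
{\it Step 3: reduction to the estimators $\delta_H$.} By the Woodbury formula,
\[
N_l^\circ=Q_l-Q_lA_0\tilde C_lA_0\T Q_l
\]
with a $k\times k$ matrix $\tilde C_l\ge0$, and $\tilde C_{L+1}=0$. Put $u_l=UQ_lA_0$ and $R_l=Q_lY^{(l)}=Q_lY_\circ^{(l)}$. Then
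\begin{equation}\label{quad}
\tr(U{\cal S}^\circ U\T)=\sum_{l=1}^{L+1}\left\{q_l|U(I-Q_l)|^2+q_l\tr(u_l\tilde C_lu_l\T)+|(U-u_l\tilde C_lA_0\T)R_l|^2\right\}.
\end{equation}

The column space of $R_l$ is the range of the projection $P_l=Q_l-Q_{l+1}$. For $l\le L$, $Q_l{\cal E}^{(l)}$ is conditionally a standard normal matrix with about $n/b^2$ columns, in a space of dimension at least $n/b$. Also $\|\xi^{(l)}\|=O(\sqrt n/b)$ with probability tending to one. The matrix $R_{L+1}$ is conditionally standard normal with at least $p-n$ columns, in a space of dimension about $n/b$.

By (F2), with probability tending to one, the ratio of the largest to the smallest nonzero singular value of each $R_l$ is therefore $1+O(b^{-1/2})$. The constant depends only on $c$ and the functions $\Lambda_i$. For large $b$, the term $l=L+1$ of ${\cal S}^\circ$ also gives ${\cal S}^\circ\ge\frac12(c-1)nI$ with probability tending to one. In view of (\ref{close}), the quadratic forms of ${\cal S}$ and ${\cal S}^\circ$ agree uniformly up to a factor $1+o_P(1)$.

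Let $\Pi$ be the projection on the span of the columns of $P_1A_0,\dots,P_{L+1}A_0$, and let $\tilde U=U\Pi$. The projection $\Pi$ commutes with every $P_l$ and fixes every $Q_lA_0$. Replacing $U$ by $\tilde U$ thus preserves $UA_0=I$ and each $u_l$. It does not increase $|U(I-Q_l)|$ or $|(U-u_l\tilde C_lA_0\T)P_l|$. By (\ref{quad}),
\begin{equation}\label{proj}
\tr(\tilde U{\cal S}\tilde U\T)\le\{1+O(b^{-1/2})+o_P(1)\}\tr(U{\cal S}U\T).
\end{equation}

For $l\le L$, the rows of $(I,-\alpha_l)$ are orthogonal to the columns of $Y_{[p_l]}$, while the rows of $(F_l,\alpha_l)$ lie in their span. The two matrices add up to $(I+F_l)A_0\T$. Hence
\[
A_0\T Q_{l+1}=(I+F_l)^{-1}(I,-\alpha_l).
\]
The rows of $\t\!\tilde U$ are combinations of the rows of these matrices and of $A_0\T$. Together with $\tilde UA_0=I$, this shows that $\tilde U=(I,-\sum_lH_l\alpha_l)$ for some $H=H(Y)$.

\medskip
{\it Step 4: the limit.} The matrices $\alpha_l$ are the same for $Y$ and $Y_\circ$. Thus $\tilde U{\cal E}=X_\circ-\xi-HV_\circ$, where $V_\circ$ is the matrix $V$ computed from $Y_\circ$. Apply Lemma \ref{conc} conditionally on $\xi$, and use (\ref{mean}) and (\ref{lln}). We find that
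\[
n^{-1}|X_\circ-\xi|^2,\qquad n^{-1}V_\circ(X_\circ-\xi)\T,\qquad n^{-1}V_\circ V_\circ\T
\]
converge in mean. The limits are $kc$, the matrix with blocks $t_lI_k$, and the matrix with blocks $\diag\{{\cal K}_{\Lambda_i}(t_l,t_{l'})\}_{i\le k}$, respectively. The conditional expectations given $Y$ have the same limits.

The last limit is positive definite by Lemma \ref{game}, so the minimum over $H$ of the posterior mean also converges in probability. With $h$ ranging over the signed measures on $\{t_1,\dots,t_L\}$, we obtain
\[
\frac1n\tr(\tilde U{\cal S}\tilde U\T)\ge\sum_{i=1}^k\Big\{c-\max_h\Phi_{\Lambda_i}(h)\Big\}+o_P(1)\ge\sum_{i=1}^k\rho_c(\lambda_i')+o_P(1).
\]

Finally, given $Y$, the matrix $U{\cal E}$ is normal, and its covariance has norm at most $\|U\|^2$. Let $\mu=\tr(U{\cal S}U\T)$. The posterior variance of the loss is at most $4\|U\|^2\mu=O_P(\mu^2/n)$. Hence the loss is $\{1+o_P(1)\}\mu$. By (\ref{proj}),
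\[
\liminf_{n\to\infty}\ \sup_{{\cal P}_n}\frac1nR(\delta_n)\ge\{1-O(b^{-1/2})\}\sum_{i=1}^k\rho_c(\lambda_i').
\]
Let $b\to\infty$ and then $\epsilon\to0$.\qed

\section{Comparison with existing estimators}

In this section we compare the estimators at $B=0$, where every explanatory variable is irrelevant, and then tabulate the limit. Let $S=Z\T Z$.

\begin{theo}\label{old}
\leavevmode
\begin{description}
\item[$(a)$] Let $m\ge k$ and $p\ge n+2$. If $\delta=X-\Gamma(Y)XS^+S$ for a measurable $k\times k$ matrix $\Gamma(Y)$, then at $\Theta=0$,
\[
\sup_\Sigma R(\delta)\ge kp-k^2\,\frac{p-k-1}{p-n-1}.
\]
\item[$(b)$] Let $k$ be fixed and $n\to\infty$, with $p\le m$ and $n-p$ bounded. Suppose that $\delta_n=\Gamma_n(XS^{-1}X\T)X$ has risk $o(n)$ at $\Theta=0$. Then $\liminf R(\delta_n)/n\ge\tr\Xi$ at $\Omega=n\Xi$, for every fixed $\Xi$. In particular, $\delta_n$ does not dominate $X$ for large $n$.
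\end{description}
\end{theo}

Part $(a)$ covers the form of shrinkage used by Ch\'etelat and Wells (2012) and Tsukuma and Kubokawa (2015), including positive-part versions. For $c>1$, the gain that this form can guarantee at $B=0$ is at most $k^2c/(c-1)+o(1)$. By Theorems \ref{upper} and \ref{lower}, the gain of $\hat\delta$ there is
\[
kn\left\{c-2\Big/\log\frac{c+1}{c-1}+o(1)\right\}
\]
for every $\Sigma$. This is a comparison of worst cases. At a particular $\Sigma$, a Moore--Penrose estimator can have the smaller risk.

Part $(b)$ covers Konno's estimator. It also covers the squared-risk estimators of Mori and Suzuki (2016), with or without selection of the model by their criterion. In this situation $c=1$, so $\hat\delta$ both dominates $X$ for large $n$ and has risk $o(n)$ at $B=0$.

\medskip
{\sc Proof.}\quad $(a)$ Take $\Sigma=\diag(I_m,\epsilon I_{p-m})$, and write $X=X_\circ\Sigma^{1/2}$ and $Z=Z_\circ\Sigma^{1/2}$. Split $X_\circ=(X_1,X_2)$ and $Z_\circ=(Z_1,Z_2)$ after column $m$. Then $XS^+S=\alpha_\epsilon Z$, where
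\[
\alpha_\epsilon=X_\circ\Sigma Z_\circ\T(Z_\circ\Sigma Z_\circ\T)^{-1}\to\alpha=X_1Z_1^{-1}\qquad(\epsilon\to0).
\]
Whatever $\Gamma$ is, the loss is at least $|X_\circ|^2-|X_\circ\Pi_\epsilon|^2$, where $\Pi_\epsilon$ projects on the row space of $\alpha_\epsilon Z_\circ$. Put $U=\alpha Z_2$ and $W=X_1X_1\T$. By dominated convergence,
\begin{align*}
\lim_{\epsilon\to0}\E|X_\circ\Pi_\epsilon|^2
&=\E|(W+X_2U\T)(W+UU\T)^{-1/2}|^2\\
&\le\E\tr\{W(UU\T)^{-1}W\}+k^2 .
\end{align*}
Given $(X_1,Z_1)$, the mean of $(UU\T)^{-1}$ is $(\alpha\alpha\T)^{-1}/(p-n-1)$. Given $X_1$, the mean of $(\alpha\alpha\T)^{-1}$ is $kW^{-1}$, by (\ref{wish}). The bound therefore equals $k^2m/(p-n-1)+k^2$, as claimed.

$(b)$ We may take $\Sigma=I$ and, by passing to subsequences, assume that $\nu=n-p\ge k$ is constant. At $\Omega=n\Xi$, $XX\T/n\to I+\Xi$ in probability. By (F1) and Scheff\'e's lemma, $n(XS^{-1}X\T)^{-1}$ converges in total variation to ${\cal W}_k(\nu,(I+\Xi)^{-1})$. These limit laws are mutually absolutely continuous.

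The assumption at $\Theta=0$ gives $\Gamma_n\to0$ in probability there, and hence also at $\Omega=n\Xi$. Thus the loss divided by $n$ tends to $\tr\Xi$ in probability, and Fatou's lemma gives the bound. For the last claim take $\tr\Xi>k$.\qed

Table 1 gives the ratio $\rho_c(\lambda)/c$ of the optimal limiting risk to that of the maximum likelihood estimator when $\Xi=\lambda I_k$. The entries are evaluated from (\ref{rho}) and (\ref{root}); they are not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
$c$ & $\lambda=0$ & $\lambda=0.1$ & $\lambda=1$\\ \hline
$1$ & $0.00\ (0.00)$ & $0.09\ (0.09)$ & $0.50\ (0.50)$\\
$1.1$ & $0.60\ (0.00)$ & $0.65\ (0.08)$ & $0.83\ (0.48)$\\
$1.5$ & $0.83\ (0.00)$ & $0.86\ (0.06)$ & $0.94\ (0.40)$\\
$2$ & $0.91\ (0.00)$ & $0.93\ (0.05)$ & $0.97\ (0.33)$
\end{tabular}
\caption{The ratio $\rho_c(\lambda)/c$. The value $\lambda/(c+\lambda)$ for a known covariance is in parentheses.}
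\end{table}

For every $c>1$ and $\lambda\ge0$, (\ref{rho}) gives
\[
\rho_c(\lambda)>\frac{c\lambda}{1+\lambda}\ge\frac{c\lambda}{c+\lambda}.
\]
Thus ignorance of $\Sigma$ has a first-order cost exactly when $c>1$. The transition is continuous but very steep, since $\rho_c(0)$ tends to zero only logarithmically as $c\downarrow1$.

\section{Conclusion}

We determined the gain from shrinkage that an estimator with finite maximum risk can guarantee in normal multivariate linear regression, for fixed $k$ and $p/n\to c\in(0,\infty)$. The whole gain available with a known covariance survives up to and including $c=1$. For $c>1$, an explicit positive part of it survives. Generalized ridge estimators and Moore--Penrose estimators cannot guarantee this part, and the estimator (\ref{est}) does so for all noncentrality matrices at once.

The domination by (\ref{est}) is proved for large $n$ without an explicit threshold, while Theorem \ref{one} holds whenever $\min(p,n-k)\ge k+2$. Both estimators depend on the order of the responses. By convexity, averaging over orders preserves the domination and the bounds of Theorems \ref{one} and \ref{upper}. The optimal risk when $k$ is also proportional to $n$ remains open.

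\begin{thebibliography}{99}
\bibitem{CW} Ch\'etelat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. {\it Ann. Statist.}, 40, 3137--3160.
\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\bibitem{EM} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. {\it Biometrika}, 59, 335--347.
\bibitem{GKS} Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. {\it Ann. Math. Statist.}, 34, 1524--1535.
\bibitem{H07} Hansen, B. E. (2007). Least squares model averaging. {\it Econometrica}, 75, 1175--1189.
\bibitem{H14} Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. {\it Quantitative Economics}, 5, 495--530.
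\bibitem{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, 1, 361--379.
\bibitem{K} Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. {\it J. Multivariate Anal.}, 36, 44--55.
\bibitem{Ma} Mallows, C. L. (1973). Some comments on $C_p$. {\it Technometrics}, 15, 661--675.
\bibitem{MS} Mori, Y. and Suzuki, T. (2016). Generalized ridge estimator and model selection criterion in multivariate linear regression. arXiv:1603.09458.
\bibitem{Mu} Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem{P} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Problems Inform. Transmission}, 16, 120--133.
\bibitem{R} Roy, J. (1958). Step-down procedure in multivariate analysis. {\it Ann. Math. Statist.}, 29, 1177--1187.
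\bibitem{S} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, 9, 1135--1151.
\bibitem{T} Tsukuma, H. (2009). Generalized Bayes minimax estimation of the normal mean matrix with unknown covariance matrix. {\it J. Multivariate Anal.}, 100, 2296--2304.
\bibitem{TK} Tsukuma, H. and Kubokawa, T. (2015). A unified approach to estimating a normal mean matrix in high and low dimensions. {\it J. Multivariate Anal.}, 139, 312--328.
\bibitem{YS} Yanagihara, H. and Satoh, K. (2010). An unbiased $C_p$ criterion for multivariate ridge regression. {\it J. Multivariate Anal.}, 101, 1226--1238.
\end{thebibliography}

\end{document}
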